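\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Wide Gaussian Priors for\\Sampling Neural Net Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we ask how wide a Gaussian prior can be if the Greedy Bayes posterior of a tanh neuron is to be sampled efficiently. Let $s^2$ be the prior variance of the input to the neuron, and let $\epsilon\leq 1$ be the weight of the data per dimension. The log-concave coupling of McDonald and Barron is guaranteed for $s^2$ up to order $\epsilon^{-1}$, a range in which the posterior is itself log concave.

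We show that their auxiliary random variable keeps a log concave density for $s^2$ up to order $\epsilon^{-2}$, and in general no further. A Gibbs sampler built from their conditional densities continues to mix rapidly up to order $\epsilon^{-4}$. This exponent is optimal among all algorithms, since at a constant multiple of $\epsilon^{-4}$ sampling is NP-hard. The main tool is a dimension-free Poincar\'e inequality for sums of ridge functions, in which the supremum of the second derivative in the Bakry--\'Emery condition is replaced by the $L^2$ norm of the first derivative.

For random inputs the restriction on the variance disappears. We give a coupling with Poisson auxiliary variables, whose reverse conditional is a logistic regression posterior. When $\epsilon$ is below an absolute constant, its Gibbs sampler has spectral gap at least $1/4$, simultaneously for all prior variances and all residuals.
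\end{abstract}

\section{Introduction}
The prior on a neuron weight vector determines how nonlinear the neuron is. Under a narrow Gaussian prior a sigmoid is used only near the origin, where it is almost linear. Under a wide prior it acts as a threshold unit, and the log likelihood has large curvature of both signs. Sampling guarantees that rest on curvature therefore favor the priors under which a neural net is closest to a linear model.

The Greedy Bayes method of McDonald and Barron \cite{MB24} adds neurons one at a time, each from a posterior $p(w)$ determined by the current residuals. They couple $w$ with an auxiliary random variable $\xi$ for which $p(w|\xi)$ is always log concave. For a Gaussian prior they prove that $p(\xi)$ is log concave up to an explicit variance, and they argue by continuity that some unspecified larger variances also work. Up to the explicit variance, however, $p(w)$ is already log concave. This leaves open what the coupling gains, and whether a small variance is needed at all.

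Later work obtains guarantees from a large number of parameters. The coupling is extended in \cite{MB25} to $K$ neurons with uniform priors on the $\ell_1$ ball, when $Kd$ exceeds a multiple of the squared product of sample size and inverse temperature. Tiwary, Jhajharia and Banerjee \cite{TJB26} prove Poincar\'e and log-Sobolev inequalities for Gaussian priors, when the width is large in terms of the sample size, the prior variance and the second derivative of the activation. Neither result determines the admissible variance for the single neuron posterior.

In this paper we determine that variance up to constant factors. There are three different scales: one where $p(w)$ can lose log concavity, a larger one where $p(\xi)$ can, and a still larger one where sampling becomes NP-hard. The hard examples are built from pairs of nearly equal inputs with opposite residuals. For random inputs we show that a different coupling works at every prior variance, including the limit of threshold neurons.

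\section{Model Parameters and the Gaussian Coupling}\label{sec:model}
Let $\psi=\tanh$, so that $c=\|\psi''\|_\infty=4/(3\sqrt3)$, $\|\psi'\|_1=2$ and $\|\psi'\|_2^2=4/3$. Norms of functions are taken with respect to Lebesgue measure on $\mathbb R$. We also use $\psi'(u)\geq e^{-u^2}$, which follows from $\cosh u\leq e^{u^2/2}$.

The data matrix $X$ has rows $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|^2=d$, as is the case for $\pm1$ entries. Let $\lambda_{\max}$ be the largest eigenvalue of $X^TX$. Given residuals $r_i$ and a scaling parameter $\alpha>0$, the posterior of \cite{MB24} is
\begin{align}
p(w)\propto\exp\Big(\alpha\sum_{i=1}^n r_i\psi(x_i\cdot w)-\frac{\|w\|^2}{2\sigma_0^2}\Big).\label{eq:post}
\end{align}
Terms with $r_i=0$ are omitted from all sums. Define
\begin{align}
e_i=\frac{x_i}{\sqrt d},\qquad \Lambda=\frac{\lambda_{\max}}{d},\qquad \epsilon=\alpha\|r\|_\infty\Lambda,\qquad s=\sigma_0\sqrt d .
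\end{align}
Then $\sum_i\alpha|r_i|e_ie_i^T\preceq\epsilon I$, and taking the trace gives $\alpha\|r\|_1\leq\epsilon d$. We assume $\epsilon\leq1$ throughout. We work with $z=w/\sigma_0$, which has a standard normal prior, and write $u_i=e_i\cdot z$, so that $x_i\cdot w=su_i$.

The auxiliary random variable of \cite{MB24} is
\begin{align}
\xi=Az+Z,\qquad Z\sim N(0,I_n),
\end{align}
where $A$ has rows $s(\alpha c|r_i|)^{1/2}e_i^T$. Thus $A^TA\preceq LI$ with $L=c\epsilon s^2$. The Hessian of $-\log p(z|\xi)$ lies between $I$ and $(1+2L)I$, and
\begin{align}
\nabla^2\log p(\xi)=-I+\Cov[Az|\xi].\label{eq:hess}
\end{align}
The variance condition of \cite[Lemma 2]{MB24} is exactly $L\leq1$. Our results compare with it as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Property & Holds when & Can fail when & Reference\\
\hline
$p(w)$ and $p(\xi)$ log concave & $\epsilon s^2\leq 1/c$ & & \cite{MB24}\\
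$p(\xi)$ log concave & $\epsilon s\leq1/4$ & $\epsilon s\geq7$ & Theorem \ref{thm:lc}\\
Efficient sampling, every $X$ & $\epsilon^2s\leq1/66$ & $\epsilon^2s\geq6$ (unless NP${}={}$RP) & Theorems \ref{thm:mix}, \ref{thm:hard}\\
Efficient sampling, random $X$ & $\epsilon\leq$ constant, any $s$ & & Theorem \ref{thm:random}\\
\hline
\end{tabular}
\end{center}

Any auxiliary variable $\zeta$ defines a Gibbs sampler, which alternately draws $\zeta|z$ and $z|\zeta$. Its kernel on $z$ is reversible and positive semidefinite, with spectral gap \cite{LWK94}
\begin{align}
\gamma=\inf_F\frac{E\Var(F(z)|\zeta)}{\Var F(z)}.
\end{align}
It suffices to take $F$ in a dense subset of $L^2$. The ratio of prior to posterior is at most $e^{2\alpha\|r\|_1}$. Starting from the prior, the total variation error is therefore at most $\delta$ after
\begin{align}
\big\lceil\gamma^{-1}\big(\alpha\|r\|_1+\log(1/\delta)\big)\big\rceil\label{eq:steps}
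\end{align}
iterations. We treat the draws of $z|\zeta$ as a subroutine. If the Hessian of the negative log density lies between $I$ and $\kappa I$, a draw with error $\delta$ takes time polynomial in the input size, $\log\kappa$ and $\log(1/\delta)$ \cite{LV06}. These errors add over the iterations.

\section{Variance Bounds for Sums of Ridge Functions}\label{sec:ridge}
In this section the $e_i$ are any unit vectors and $V(z)=\sum_ig_i(u_i)$. The $g_i$ are smooth with bounded derivatives, but these bounds enter none of the estimates. Let $b_i=\|g_i'\|_2>0$, and assume only that
\begin{align}
\sum_ib_ie_ie_i^T\preceq\Theta I,\qquad \Theta\leq\tfrac17.\label{eq:theta}
\end{align}
For $t\geq1$ and $h\in\mathbb R^d$ define the density
\begin{align}
\mu_{t,h}(z)\propto\exp\big(V(z)+h\cdot z-t\|z\|^2/2\big).
\end{align}
Test functions $F$ are smooth with bounded gradient. Under $\mu_{t,h}$, integration by parts gives
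\begin{align}
t\Cov(F,z)=E\nabla F+\Cov(F,\nabla V).\label{eq:ibp}
\end{align}

\subsection{One Dimensional Marginals}
\begin{lemma}\label{lem:fisher}
Under $\mu_{t,h}$, the density $\rho_i$ of $u_i$ has Fisher information at most $1.12\,t$, and $E\,g_i'(u_i)^2\leq0.6\,b_i^2\sqrt t$. Moreover $\|E\nabla^2V\|\leq0.12\,t$.
\end{lemma}
\begin{proof}
The Fisher information matrix of $\mu_{t,h}$ is $tI-E\nabla^2V$. Let $J$ be its norm. The score of $\rho_i$ is the conditional mean of $e_i\cdot\nabla\log\mu_{t,h}$ given $u_i$, so $\int(\rho_i')^2/\rho_i\leq J$. Hence $\|\rho_i\|_\infty\leq\frac12\int|\rho_i'|\leq\frac12\sqrt J$, and
\begin{align*}
E(g_i')^2\leq\tfrac12b_i^2\sqrt J,\qquad
|Eg_i''|=\Big|\int g_i'\rho_i'\Big|\leq\big(J\,E(g_i')^2\big)^{1/2}\leq b_iJ^{3/4}/\sqrt2 .
\end{align*}
By (\ref{eq:theta}), $\|E\nabla^2V\|\leq\Theta J^{3/4}/\sqrt2$. If $J\geq1$ this gives $J\leq t+\Theta J/\sqrt2$, so $J\leq1.12\,t$ in all cases. The other two claims follow by substitution.
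\end{proof}

\subsection{Variance Along a Gaussian Channel}
We use the stochastic localization of Eldan \cite{Eldan13}, in the form of \cite{EM22}. Draw $z\sim\mu_{t,h}$ and observe $h_\tau=h+(\tau-t)z+B_{\tau-t}$ for $\tau\geq t$, where $B$ is an independent Brownian motion. Given the observations up to time $\tau$, the law of $z$ is $\mu_{\tau,h_\tau}$. We mark its moments by a subscript $\tau$. The martingale $E_\tau F$ has quadratic variation $\|\Cov_\tau(F,z)\|^2d\tau$ and converges to $F(z)$ in $L^2$, so
\begin{align}
\Var F=\int_t^\infty E\|\Cov_\tau(F,z)\|^2\,d\tau.\label{eq:sl}
\end{align}
Define
\begin{align}
D(F)=\int_t^\infty E\|E_\tau\nabla F\|^2\frac{d\tau}{\tau^2},\qquad
K(t)=\sup_h\big\|\Cov_{\mu_{t,h}}[\nabla V]\big\|,\qquad
k(t)=\int_t^\infty K(\tau)\frac{d\tau}{\tau^2}.
\end{align}
The function $K$ is bounded and lower semicontinuous. Thus $k$ is continuous, nonincreasing and tends to zero.

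\begin{lemma}\label{lem:iso}
Under $\mu_{t,h}$, we have $\big|\sqrt{D(F)}-\sqrt{\Var F}\big|\leq\sqrt{k(t)\Var F}$.
\end{lemma}
\begin{proof}
By (\ref{eq:ibp}), $\Cov_\tau(F,z)-\tau^{-1}E_\tau\nabla F=\tau^{-1}\Cov_\tau(F,\nabla V)$. By Cauchy--Schwarz,
\begin{align*}
E\|\Cov_\tau(F,\nabla V)\|^2\leq K(\tau)E\Var_\tau F\leq K(\tau)\Var F.
\end{align*}
Now use (\ref{eq:sl}) and the triangle inequality in $L^2(dP\,d\tau)$.
\end{proof}

The benefit of $D$ is that for a function of $u_i$ alone, $E_\tau\nabla F$ is a multiple of $e_i$. Condition (\ref{eq:theta}) therefore makes such functions nearly uncorrelated. As $\nabla V$ is itself a sum of such functions, this yields a bound on $K$ in terms of itself.

\begin{theorem}\label{thm:ridge}
Under (\ref{eq:theta}), $K(t)\leq2.4\,\Theta^2\sqrt t$ for all $t\geq1$. For $z\sim\mu_{1,h}$, an independent $Z'\sim N(0,I_d)$ and any $L>0$,
\begin{align}
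\Var F\leq\tfrac94E\|\nabla F\|^2,\qquad
E\Var\big(F\,\big|\,\sqrt L\,z+Z'\big)\geq\frac{\Var F}{4(1+L)}.\label{eq:pi}
\end{align}
\end{theorem}
\begin{proof}
Suppose that $k(t)\leq1/9$. By Lemma \ref{lem:iso}, under every $\mu_{t,h}$,
\begin{align}
\tfrac49\Var F\leq D(F)\leq\tfrac{16}9\Var F.\label{eq:equiv}
\end{align}
Condition (\ref{eq:theta}) implies $\|\sum_im_ie_i\|^2\leq\Theta\sum_im_i^2/b_i$ for all real $m_i$. For $F=\sum_iF_i(u_i)$, take $m_i=E_\tau F_i'$ to get $D(F)\leq\Theta\sum_iD(F_i)/b_i$. Applying (\ref{eq:equiv}) on both sides,
\begin{align}
\Var\Big(\sum_iF_i(u_i)\Big)\leq4\Theta\sum_i\frac{\Var F_i(u_i)}{b_i}.\label{eq:si}
\end{align}
For a unit vector $v$ take $F_i=(v\cdot e_i)g_i'$. By Lemma \ref{lem:fisher},
\begin{align*}
\Var(v\cdot\nabla V)\leq2.4\,\Theta\sqrt t\sum_ib_i(v\cdot e_i)^2\leq2.4\,\Theta^2\sqrt t .
\end{align*}
So the bound on $K(t)$ holds whenever $k(t)\leq1/9$. If $k(1)>1/9$, choose $t_0>1$ with $k(t_0)=1/9$. Integrating the bound over $[t_0,\infty)$ gives $k(t_0)\leq4.8\,\Theta^2<1/9$, a contradiction. Hence the bound on $K$ and (\ref{eq:equiv}) hold for all $t\geq1$.

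Now let $t=1$. Since $E_\tau\nabla F$ is a martingale, $m(\tau)=E\|E_\tau\nabla F\|^2$ is nondecreasing and at most $E\|\nabla F\|^2$. With (\ref{eq:equiv}) this gives the first inequality of (\ref{eq:pi}). For the second, let $T=1+L$ and note that observing $h_T$ is equivalent to observing $\sqrt L\,z+Z'$. Apply (\ref{eq:equiv}) at time $T$, then the monotonicity of $m$, then (\ref{eq:equiv}) at time $1$:
\begin{equation*}
E\Var_TF\geq\frac9{16}\int_T^\infty m(\tau)\frac{d\tau}{\tau^2}\geq\frac9{16\,T}\int_1^\infty m(\tau)\frac{d\tau}{\tau^2}\geq\frac{\Var F}{4T}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:cov}
If in addition $\sum_i\|g_i'\|_1e_ie_i^T\preceq\Gamma I$, then under every $\mu_{1,h}$,
\begin{align}
\Cov[z]\preceq(1+1.1\,\Gamma+3.6\,\Theta^2)I.
\end{align}
\end{lemma}
\begin{proof}
Two uses of (\ref{eq:ibp}) give an identity that also appears in \cite{MB24},
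\begin{align}
\Cov[z]=I+E\nabla^2V+\Cov[\nabla V].\label{eq:cov}
\end{align}
Lemma \ref{lem:fisher} and Theorem \ref{thm:ridge} give the preliminary bound $\Var u_i\leq1.2$. The function $\phi(u)=(u-Eu_i)\rho_i(u)$ then satisfies
\begin{align*}
\|\phi\|_\infty\leq\tfrac12\int|\phi'|\leq\tfrac12\big(1+\sqrt{1.2\cdot1.12}\big)\leq1.1 .
\end{align*}
Apply (\ref{eq:ibp}) to $F=g_i'(u_i)$:
\begin{align*}
Eg_i''=\int g_i'\phi-\Cov(g_i',e_i\cdot\nabla V)\leq1.1\|g_i'\|_1+\sqrt{0.6\cdot2.4}\;b_i\Theta .
\end{align*}
Thus $E\nabla^2V\preceq(1.1\,\Gamma+1.2\,\Theta^2)I$. Insert this and $K(1)\leq2.4\,\Theta^2$ in (\ref{eq:cov}).
\end{proof}

\subsection{Connections with Multiscale Convexity}
For a ridge sum, the Bakry--\'Emery condition \cite{BE85} is ensured by (\ref{eq:theta}) with $\|g_i''\|_\infty$ in place of $\|g_i'\|_2$. For a sigmoid of steepness $s$, these norms have orders $s^2$ and $\sqrt s$. The criteria of Chen and Eldan \cite{CE22} and of Bauerschmidt, Bodineau and Dagallier \cite{BBD24} derive functional inequalities from covariance bounds for all the $\mu_{t,h}$, and we follow their strategy. What is added here is the self-bounding argument through (\ref{eq:si}), which supplies such bounds without pointwise control of any derivative. Integral norms of a nonconvex perturbation were used earlier for lattice gradient models by Cotar, Deuschel and M\"uller \cite{CDM09}, together with a pointwise bound on the second derivative.

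\section{The Range of Log Concavity of the Density $p(\xi)$}
\begin{theorem}\label{thm:lc}
If $\epsilon s\leq1/4$, then $p(\xi)$ is log concave. If $\epsilon s\geq7$, then $p(\xi)$ is not log concave for the data with $n=d$ orthogonal rows, $r_i=1$ and $\alpha=\epsilon$.
\end{theorem}
\begin{proof}
Let $\epsilon s\leq1/4$. The case $L\leq1$ is \cite[Lemma 2]{MB24}, so suppose $L>1$. Set $\Sigma=(I+A^TA)^{-1}$ and $z=\Sigma^{1/2}y$. Write $\Sigma^{1/2}e_i=\ell_i\tilde e_i$ with $\|\tilde e_i\|=1$, so that $\ell_i\geq(1+L)^{-1/2}$. Given $\xi$, the density of $y$ has the form $\mu_{1,h}$, with directions $\tilde e_i$ and $g_i(u)=\alpha r_i\psi(s\ell_iu)$. Here $\|g_i'\|_1=2\alpha|r_i|$ and $\|g_i'\|_2=\alpha|r_i|(4s\ell_i/3)^{1/2}$. Also
\begin{align*}
\sum_i\alpha|r_i|\ell_i^2\,\tilde e_i\tilde e_i^T=\frac{\Sigma^{1/2}A^TA\Sigma^{1/2}}{cs^2}\preceq\frac{\epsilon}{1+L}I .
\end{align*}
By the lower bound on $\ell_i$, we may take $\Gamma=2\epsilon$ and $\Theta^2=\frac43\epsilon^2s(1+L)^{-1/2}$. Now
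\begin{align*}
\epsilon<\epsilon L=c(\epsilon s)^2<0.05,\qquad
\Theta^2<L\Theta^2\leq\tfrac43(\epsilon s)^2\sqrt{c\epsilon}<0.017<\tfrac1{49}.
\end{align*}
So Lemma \ref{lem:cov} applies, and $L(1.1\,\Gamma+3.6\,\Theta^2)<0.2$. Since $A\Sigma A^T\preceq\frac L{1+L}I$, we obtain $\Cov[Az|\xi]\preceq\frac{L+0.2}{1+L}I$. By (\ref{eq:hess}), $p(\xi)$ is strictly log concave.

Let $\epsilon s\geq7$, so that $L>1$. For the stated data the pairs $(u_i,\xi_i)$ are independent, and we consider one of them. Put $\tilde s=s/\sqrt{1+L}$, so that $\tilde s^2\geq1/(2c\epsilon)\geq0.64$. With $G$ standard normal, define
\begin{align*}
H(m)=\log E\exp\big(\epsilon\psi(\tilde s(G+m))\big).
\end{align*}
Then $(1+L)\Var(u_i|\xi_i)=1+H''(m)$ at $m=\xi_i\sqrt{L/(1+L)}$. By (\ref{eq:hess}), log concavity would force $H''\leq1/L$ everywhere. As $|H|\leq\epsilon$, Taylor's inequality at the point $-LH'(0)$ would give $LH'(0)^2\leq4\epsilon$. By the symmetry of $G$,
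\begin{align*}
H'(0)=\frac{\epsilon\tilde s\,E[\psi'(\tilde sG)\cosh(\epsilon\psi(\tilde sG))]}{E\cosh(\epsilon\psi(\tilde sG))}\geq\frac{\epsilon\tilde s}{\sqrt{1+2\tilde s^2}\,\cosh1}\geq\frac\epsilon3 .
\end{align*}
Hence $\epsilon L\leq36$, which contradicts $\epsilon L=c(\epsilon s)^2>37$.
\end{proof}

\section{MCMC Sampling for Arbitrary Data Matrices}
\subsection{Rapid Mixing Beyond Log Concavity}
When $p(\xi)$ is not log concave we can still alternate the two conditional densities of \cite{MB24}. This is a version of the proximal sampler \cite{LST21,CCSW22}.

\begin{theorem}\label{thm:mix}
If $\epsilon^2s\leq1/66$, then $p(w)$ has Poincar\'e constant at most $\frac94\sigma_0^2$, and the Gibbs sampler for $(z,\xi)$ has spectral gap at least $1/(4+4L)$. The posterior can be sampled to total variation error $\delta$ in time polynomial in $n$, $d$ and $\log(1/\delta)$.
\end{theorem}
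\begin{proof}
Apply Theorem \ref{thm:ridge} to $g_i(u)=\alpha r_i\psi(su)$, with $\Theta^2=\frac43\epsilon^2s\leq1/49$. With $Z''$ an independent standard normal vector, we may realize $\xi$ as
\begin{align*}
\xi=L^{-1/2}A(\sqrt L\,z+Z')+(I-AA^T/L)^{1/2}Z''.
\end{align*}
Thus $E\Var(F|\xi)\geq E\Var(F|\sqrt L\,z+Z')$, which gives the gap. If $\epsilon\geq1/d$, then $L\leq\epsilon^{-3}\leq d^3$ and (\ref{eq:steps}) is polynomial. Otherwise $\alpha\|r\|_1\leq1$, and rejection sampling from the prior accepts with probability at least $e^{-2}$.
\end{proof}

\subsection{Hardness at Larger Variance}
Consider two nearly equal inputs with opposite residuals. Integrating out their common direction leaves a term of curvature of order $\epsilon^2s$ in the direction of their difference. Many such pairs can share one difference direction while $\Lambda$ stays bounded, and together they create two modes. We use these modes to encode a cut, in the manner of hardness proofs for spin systems \cite{Sly10}.

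\begin{theorem}\label{thm:hard}
Fix $\epsilon_0\in(0,1]$ and $s$ with $\epsilon_0^2s\geq6$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm samples (\ref{eq:post}) to total variation error $1/2$ for all data with $\sigma_0^2=s^2/d$ and $\epsilon\leq\epsilon_0$. This holds even if $r_i=\pm1$, $n\leq2d$ and $\Lambda\leq2$.
\end{theorem}
\begin{proof}
There is a constant $\eta_0>0$ such that it is NP-hard to find a cut of a cubic graph of size at least $1-\eta_0$ times the maximum size $\mathrm{OPT}$ \cite{AK00}. Fix $\eta>0$ with $(1-2\eta)/(1+\eta)^3\geq1-\eta_0$. Constants below may depend on $\epsilon_0$, $s$ and $\eta$.

\emph{A function with two modes.} Set $\alpha=\epsilon_0/2$. With $G$ standard normal, define
\begin{align*}
\Psi_\omega(t)=\log E\exp\big(\alpha\psi(s(\omega G+t))-\alpha\psi(s(\omega G-t))\big),\qquad
\Phi(t)=\Psi_1(t)+\Psi_1(-t).
\end{align*}
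The function $\Phi$ is even and bounded, has bounded derivatives, and vanishes at $0$. So $|\Phi(t)|\leq Ct^2$ for some $C$. The exponent in $\Psi_1$ is odd in $t$ and $s\geq6$, so
\begin{align*}
\Phi''(0)=2\epsilon_0^2s^2\Var\psi'(sG)\geq2\epsilon_0^2\Big(\frac{s^2}{\sqrt{1+4s^2}}-\frac2\pi\Big)>\tfrac23\epsilon_0^2s\geq4 .
\end{align*}
Here we used $\psi'(u)\geq e^{-u^2}$ for the second moment and $\|\psi'\|_1=2$ for the mean. It follows that $U(t)=\Phi(t)-2t^2$ has a largest maximizer $T>0$. Let $U^*=U(T)$, $T'=(1+\eta)T$ and $\varphi=\Phi''(0)/2$. By continuity and the boundedness of $\Phi$, there is $C'>0$ with $U(t)\leq U^*-C't^2$ for $|t|\geq T'$. Choose $\theta>0$ so small that
\begin{align}
6\theta^2\leq1,\qquad12C\theta^2\leq C',\qquad|\Phi(t)-\varphi t^2|\leq\eta\varphi t^2\ \text{ for }|t|\leq2\theta T'.\label{eq:small}
\end{align}

\emph{The data.} Take a cubic graph with $N$ vertices and edge set $\mathcal E$, and let $m=N^2$. Let $\mathcal V\subset\mathbb R^N$ consist of the basis vectors $\mathbf 1_j$ and one vector $\theta(\mathbf 1_j-\mathbf 1_k)$ for each edge $jk$. The vector $z$ has a block $y\in\mathbb R^N$. For each $v\in\mathcal V\cup(-\mathcal V)$, repeat the following $m$ times. Add a new coordinate $g$ to $z$, and add two unit vectors $e^\pm$, with residuals $\pm1$, defined by
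\begin{align*}
e^\pm\cdot z=\omega_vg\pm\frac{v\cdot y}{2\sqrt m},\qquad\omega_v^2=1-\frac{\|v\|^2}{4m}.
\end{align*}
The matrix $\sum_ie_ie_i^T$ is block diagonal. Its entry at each $g$ is at most $2$, and its $y$ block is $\sum_{v\in\mathcal V}vv^T\preceq(1+6\theta^2)I$. Hence $\Lambda\leq2$, $\epsilon\leq\epsilon_0$ and $n\leq2d=O(N^3)$. Giving the data to polynomially many bits changes the posterior negligibly.

Let $t=y/(2\sqrt m)$ and integrate out the $5mN$ coordinates $g$. The derivative of $\Psi_\omega$ in $\omega$ is uniformly bounded, and $1-\omega_v=O(1/m)$. So the posterior density of $t$ is proportional to $\exp(mW(t)+O(N))$, uniformly in $t$, where
\begin{align*}
W(t)=\sum_jU(t_j)+\sum_{jk\in\mathcal E}\Phi(\theta(t_j-t_k)).
\end{align*}
Let $W^*=\max W$. Since $W(t)=-2\|t\|^2+O(N)$, the integral of $e^{mW}$ over $\{W\leq W^*-\Delta\}$ is at most $e^{m(W^*-\Delta)+O(N)}$ for constant $\Delta>0$. Since $\|\nabla^2W\|=O(1)$, its integral over a cube of side $1/m$ about a maximizer is at least $e^{mW^*-O(N\log m)}$. Taking $\Delta=4\eta\varphi\theta^2T^2$, we conclude that $W(t)\geq W^*-\Delta$ with posterior probability $1-o(1)$.

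\emph{Recovering a cut.} Let $Q(t)=\sum_{jk\in\mathcal E}(t_j-t_k)^2$, and let $\bar t$ be $t$ with each coordinate clipped to $[-T',T']$. An edge with a clipped endpoint contributes at most $4C\theta^2t_j^2$ to $W$, where $j$ is its endpoint of larger magnitude. Each vertex has three edges, so by (\ref{eq:small}) these contributions are absorbed by the deficits $U^*-U(t_j)$. Therefore
\begin{align*}
W(t)\leq NU^*+(1+\eta)\varphi\theta^2Q(\bar t).
\end{align*}
Setting $t_j=\pm T$ along a maximum cut gives $W^*\geq NU^*+4(1-\eta)\varphi\theta^2T^2\,\mathrm{OPT}$. Thus $W(t)\geq W^*-\Delta$ implies $Q(\bar t)\geq4T^2\,\mathrm{OPT}\,(1-2\eta)/(1+\eta)$. As $Q$ is convex, we can move the coordinates of $\bar t$ to $\pm T'$ one at a time without decreasing $Q$. The signs define a cut of size at least $Q(\bar t)/(4T'^2)\geq(1-\eta_0)\mathrm{OPT}$. A sampler with error $1/2$ would find such a cut with probability at least $1/2-o(1)$, which implies $\mathrm{NP}=\mathrm{RP}$.
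\end{proof}

\section{A Poisson Coupling for Random Data Matrices}
The Gaussian variable $\xi$ reveals $z$ more and more accurately as $s$ grows. We now use an auxiliary variable that avoids this. Define
\begin{align}
q_i(z)=\tfrac12\big(1+\psi(s\,\mathrm{sign}(r_i)u_i)\big)\in(0,1),\qquad\nu_i=2\alpha|r_i|.
\end{align}
The posterior is proportional to $\exp(\sum_i\nu_iq_i(z)-\|z\|^2/2)$. Given $z$, let the $\zeta_i$ be independent Poisson variables with means $\nu_iq_i(z)$. The exponential factors cancel, leaving
\begin{align}
p(z|\zeta)\propto e^{-\|z\|^2/2}\prod_iq_i(z)^{\zeta_i}.\label{eq:logistic}
\end{align}
Each $q_i$ is a logistic function. So (\ref{eq:logistic}) is a logistic regression posterior on a resampled data set, and the Hessian of its negative log lies between $I$ and $(1+s^2\|\zeta\|_1)I$. Cancelling factors by auxiliary variables is a classical device \cite{ES88}, and Poisson variables are used in this way for minibatching in \cite{ZD19}. Our purpose is to obtain a spectral gap that does not depend on $s$.

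\subsection{Reverse Conditional Density $p(z|\zeta)$}
Call $S\subset\{1,\dots,n\}$ \emph{good} if, for every $j$, the Gram matrix of $\{e_i:i\in S\cup\{j\}\}$ is at least $\frac12I$. Subsets of good sets are good. Call a vector $\zeta$ good or bad according to its support.

\begin{lemma}\label{lem:base}
If $\zeta$ is good, then under (\ref{eq:logistic}), for smooth $F_i$ with bounded derivatives,
\begin{align}
\Var\Big(\sum_{i=1}^nF_i(u_i)\Big)\leq6\Lambda\sum_{i=1}^n\Var F_i(u_i).
\end{align}
\end{lemma}
\begin{proof}
We use two facts. First, a standard normal density reweighted by a log concave function satisfies $\Var F\leq E\|\nabla F\|^2$ \cite{BL76}. Second, for a standard normal vector $G$ and unit vectors $f_j$,
\begin{align*}
\Var\Big(\sum_jF_j(f_j\cdot G)\Big)\leq\Big\|\sum_jf_jf_j^T\Big\|\sum_j\Var F_j(f_j\cdot G).
\end{align*}
This follows as (\ref{eq:si}) did, because $D(F)=\Var F$ when $V=0$.

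Let $S$ be the support of $\zeta$ and $P$ the projection onto the span of $\{e_i:i\in S\}$. Under (\ref{eq:logistic}), $(I-P)z$ is standard normal on its range and independent of $Pz$. For $j\notin S$ write $(I-P)e_j=\omega_jf_j$ with $\|f_j\|=1$. Goodness gives $\omega_j^2\geq1/2$, so $\sum_jf_jf_j^T\preceq2\Lambda I$. By the second fact,
\begin{align*}
\Var\Big(\sum_{j\notin S}F_j\,\Big|\,Pz\Big)\leq2\Lambda\sum_{j\notin S}\Var(F_j|Pz).
\end{align*}
The conditional mean is $\sum_j\bar F_j(e_j\cdot Pz)$, where $\bar F_j$ is $F_j$ smoothed by a normal of variance $\omega_j^2$. Since $\bar F_j'=\Cov(F_j,f_j\cdot z|Pz)/\omega_j$, we have $(\bar F_j')^2\leq2\Var(F_j|Pz)$. By the first fact, the conditional mean has variance at most $\Lambda\sum_jE(\bar F_j')^2$. Adding the two parts,
\begin{align*}
\Var\Big(\sum_{j\notin S}F_j\Big)\leq4\Lambda\sum_{j\notin S}\Var F_j .
\end{align*}

Let $R$ be the Gram matrix of $S$. Under the prior, write $(u_i)_{i\in S}=y+G'/\sqrt2$ with $y=(R-\frac12I)^{1/2}G$, where $G$ and $G'$ are independent standard normal vectors. Reweight $(G,G')$ by the log concave function $\prod_iq_i^{\zeta_i}$. Given $G$, the $u_i$ are independent, with variances at most $1/2$. The mean $\bar F_i(y_i)=E[F_i|G]$ has $\bar F_i'=2\Cov(F_i,u_i|G)$, so again $(\bar F_i')^2\leq2\Var(F_i|G)$. Using the first fact,
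\begin{align*}
\Var\Big(\sum_{i\in S}F_i\Big)\leq\big(1+2(\Lambda-\tfrac12)\big)\sum_{i\in S}E\Var(F_i|G)\leq2\Lambda\sum_{i\in S}\Var F_i .
\end{align*}
The two bounds combine by $(\sqrt{4a}+\sqrt{2b})^2\leq6(a+b)$.
\end{proof}

\subsection{Spectral Gap of the Gibbs Sampler}
We reveal $\zeta$ gradually and carry Lemma \ref{lem:base} backward in time. This is the trickle-down method of Oppenheim \cite{Opp18}, as extended to localization schemes by Anari, Koehler and Vuong \cite{AKV24}. Here the terminal bound holds only for good $\zeta$, so we also track the probability of ending in a bad state.

\begin{lemma}\label{lem:trickle}
Let $\bar\nu\geq\max_i\nu_i$ and $M=n\bar\nu$. Let $\pi_0$ be the probability that a vector of $n$ independent $\mathrm{Poisson}(\bar\nu)$ variables is bad. If $6\Lambda\bar\nu\leq1/4$, the Gibbs sampler for $(z,\zeta)$ has spectral gap at least $\frac12-\pi_0e^{2M}$.
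\end{lemma}
\begin{proof}
For $t\in[0,1]$ and a vector $\zeta$ of nonnegative integers, define
\begin{align*}
p_{t,\zeta}(z)\propto\exp\Big((1-t)\sum_i\nu_iq_i(z)-\|z\|^2/2\Big)\prod_iq_i(z)^{\zeta_i}.
\end{align*}
Thus $p_{0,0}$ is the posterior and $p_{1,\zeta}$ is (\ref{eq:logistic}). Let $a(t,\zeta)$ be the least constant such that, under $p_{t,\zeta}$,
\begin{align}
\Var\Big(\sum_iv_iq_i\Big)\leq a(t,\zeta)\sum_i\frac{v_i^2Eq_i}{\nu_i}\quad\text{for all }v.\label{eq:a}
\end{align}
Cauchy--Schwarz and $q_i\leq1$ give $a\leq M$. Lemma \ref{lem:base} and $\Var q_i\leq Eq_i$ give $a(1,\zeta)\leq1/4$ for good $\zeta$. An operator and its adjoint have equal norms, so (\ref{eq:a}) is equivalent to
\begin{align}
\sum_i\frac{\nu_i\Cov(F,q_i)^2}{Eq_i}\leq a(t,\zeta)\Var F\quad\text{for all }F.\label{eq:dual}
\end{align}

Fix $(t,\zeta)$ and draw $z\sim p_{t,\zeta}$. For $\tau\in[t,1]$, obtain $\zeta(\tau)$ by adding to $\zeta$ independent Poisson processes of rates $\nu_iq_i(z)$, run over $(t,\tau]$. Given the process up to time $\tau$, the law of $z$ is $p_{\tau,\zeta(\tau)}$, and we again mark its moments by a subscript $\tau$. For bounded $F$, the martingale $E_\tau F$ has finite variation and jumps by $\Cov_\tau(F,q_i)/E_\tau q_i$ at rate $\nu_iE_\tau q_i$. Summing the squared jumps and using (\ref{eq:dual}),
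\begin{align}
\Var F\leq E\Var_1F+\int_t^1E\big[a(\tau,\zeta(\tau))\Var_\tau F\big]d\tau.\label{eq:jump}
\end{align}

Fix $\eta>0$. Let $\pi(t,\zeta)$ be $\eta$ plus the probability that $\zeta$ is bad after independent $\mathrm{Poisson}((1-t)\bar\nu)$ variables are added to its coordinates. Bad vectors remain bad when counts are added, and all rates are at most $\bar\nu$. So $E[\pi(\tau,\zeta(\tau))|z]\leq\pi(t,\zeta)$ for every $z$, and consequently
\begin{align}
E\big[\pi(\tau,\zeta(\tau))\Var_\tau F\big]\leq E\big[\pi(\tau,\zeta(\tau))(F-EF)^2\big]\leq\pi(t,\zeta)\Var F.\label{eq:dom}
\end{align}
Define
\begin{align*}
\Delta(t)=\sup_\zeta\frac{(a(t,\zeta)-\frac12)_+}{\pi(t,\zeta)}\leq\frac M\eta,\qquad Y(t)=1+\int_t^1\Delta(\tau)d\tau .
\end{align*}
Inserting $a\leq\frac12+\Delta\pi$ in (\ref{eq:jump}) and using (\ref{eq:dom}),
\begin{align}
\tfrac12\Var F\leq E\Var_1F+\pi(t,\zeta)(Y(t)-1)\Var F.\label{eq:master}
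\end{align}

Take $F=\sum_iv_iq_i$ and $B=\sum_iv_i^2Eq_i/\nu_i$. Good values of $\zeta(1)$ contribute at most $B/4$ to $E\Var_1F$, since $E_\tau q_i$ is a martingale. Bad values contribute at most $\pi(t,\zeta)\Var F$, by (\ref{eq:dom}) at $\tau=1$. Since $\Var F\leq MB$, inequality (\ref{eq:master}) yields
\begin{align*}
a(t,\zeta)\leq\tfrac12+2M\pi(t,\zeta)Y(t).
\end{align*}
Thus $\Delta\leq2MY$, and Gronwall's inequality gives $Y(0)\leq e^{2M}$. Finally, apply (\ref{eq:master}) to an arbitrary bounded $F$ at $(t,\zeta)=(0,0)$, and let $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:random}
There is an absolute constant $c_0>0$ with the following property. Let the $x_i$ be independent and uniform on $\{\pm1\}^d$, or on the sphere of radius $\sqrt d$, and let $n\leq e^{c_0d}$. With probability at least $1-22e^{-c_0d}$ over $X$, the Gibbs sampler for $(z,\zeta)$ has spectral gap at least $1/4$, simultaneously for all $\sigma_0>0$ and all $\alpha$ and $r$ with
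\begin{align}
\alpha\|r\|_\infty(1+n/d)\leq c_0.\label{eq:cond}
\end{align}
In particular, $O(d+\log(1/\delta))$ log concave draws give total variation error $\delta$.
\end{theorem}
\begin{proof}
By \cite[Theorems 5.39 and 5.58]{Ver12}, there are absolute constants $C_1,c_1>0$ such that each of the following fails with probability at most $2e^{-c_1d}$: the bound $\Lambda\leq C_1(1+n/d)$, and the event that a given set of at most $c_1d$ of the $e_i$ has Gram matrix at least $\frac12I$.

Take $c_0=\min\{1/(48C_1),\,c_1/9\}$ and $\bar\nu=2c_0/(1+n/d)$. Then $M\leq2c_0d$, and the bound on $\Lambda$ gives $6\Lambda\bar\nu\leq1/4$. A $\mathrm{Poisson}(M)$ total count exceeds $c_1d-1$ with probability at most $e^{1+2M-c_1d}$. A union bound over $j$ in the definition of goodness then gives
\begin{align*}
E_X\pi_0\leq(2n+e^{1+2M})e^{-c_1d}\leq5e^{(4c_0-c_1)d}.
\end{align*}
By Markov's inequality, $\pi_0e^{2M}\leq1/4$ except with probability $20e^{(8c_0-c_1)d}\leq20e^{-c_0d}$. The quantities $\Lambda$ and $\pi_0$ depend only on $X$, so Lemma \ref{lem:trickle} applies to all $\sigma_0$, $\alpha$ and $r$ at once. The number of draws follows from (\ref{eq:steps}).
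\end{proof}

Since $\Lambda\geq\max\{1,n/d\}$, condition (\ref{eq:cond}) holds whenever $\epsilon\leq c_0/2$.

\begin{remark}
As $s\to\infty$, the joint law of $(z,\zeta)$ converges in total variation, so the bound on the gap passes to the limit $\psi=\mathrm{sign}$. For $r_i=\pm1$ the limit is the Gibbs posterior of a perceptron under the misclassification loss, with arbitrary labels. Its reverse conditional is a normal density restricted to a polyhedral cone.
\end{remark}

\section{Greedy Bayes with a Wide Prior}
The residuals in the Greedy Bayes recursion depend on the inputs and on all earlier draws. It is therefore important that Theorem \ref{thm:random} holds for all $r$ on a single event. With $\psi=\tanh$ every fit in \cite{MB24} is bounded by $1$, so for responses $y_i$ every residual is bounded by $1+\|y\|_\infty$. A posterior that uses only part of the data corresponds to setting the other residuals to zero. Hence, if $\alpha(1+\|y\|_\infty)(1+n/d)\leq c_0$, every posterior met in the recursion can be sampled in time polynomial in $n$, $d$, $\log(2+\sigma_0)$ and $\log(1/\delta)$.

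For bounded responses and random inputs, this covers a small constant $\alpha$ with $n$ proportional to $d$. It also covers $\alpha=n^{-1/2}$, the smallest order suggested in \cite{MB24}, with large $n$ up to a constant multiple of $d^2$. At both of these sample sizes the condition $L\leq1$ requires $\sigma_0^2=O(1/d)$, while Theorem \ref{thm:random} allows any $\sigma_0$.

\section{Future Work}
The exponents in Theorems \ref{thm:lc}--\ref{thm:hard} match, but the constants do not. We do not know whether the transition to hardness occurs at a single value of $\epsilon^2s$ as $\epsilon\to0$. Theorem \ref{thm:ridge} applies as it stands to rows of unequal length and to other smooth activations with $\psi'\in L^2$, and the corresponding lower bounds remain to be worked out. Finally, we have considered only computation. How the risk of the Greedy Bayes estimator depends on $\sigma_0$ over the range now available is a natural next question.

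\end{document}
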